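# On the Limits of Recovery From Gaussian Multiple Measurement Vectors Having Arbitrary Dependency

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Dependency in the solution matrix is known to help in the multiple measurement vector (MMV) problem. This paper studies how much it helps, without assuming a dependency model. An $N\times L$ matrix with a known prior of finite second moment is observed through an $M\times N$ i.i.d. Gaussian matrix in white Gaussian noise. We first prove an area law: the mutual information equals the area under the log-determinant curve of the optimal error, up to the Gaussian capacity of two measurements. We then compare the problem with a replica-type formula that involves only denoising. For every $L$, the information lies between $1-1/e$ and $1$ times this formula, up to explicit additive terms, and the constant $1-1/e$ is optimal. For priors of bounded operator norm and $L=o(M)$, the formula is exact up to $o(ML)$, and it gives the optimal error covariance at all but a vanishing fraction of measurement counts. The condition $L=o(M)$ cannot be relaxed to $L\le\alpha M$ for any $\alpha>0$. No bound depends on $N$. The results also quantify the cost of an unknown mixing matrix.

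**INDEX TERMS** Multiple measurement vectors, dependent sources, minimum mean squared error, replica formula, optimal transport.

## I. INTRODUCTION

The MMV problem arises when several channels are sampled by the same operator [2]. It can be written as

$$Y=\Phi X+W, \tag{1}$$

where $X\in\mathbb R^{N\times L}$ is the solution matrix, $\Phi\in\mathbb R^{M\times N}$ is known, and $W$ is noise. In practice the entries of $X$ are dependent, both along rows and along columns. Common supports [2], temporal correlation [3] and linear mixing [1] have each been used to improve recovery. The question behind these works is what recovery performance a given dependency makes possible.

### A. MIXTURE APPROACH

Fouladi and Balasingham [1] model the solution as $X=SA$, with sparse sources $S$ and an unknown mixing matrix $A$. Their noiseless guarantees depend on the densest source when $A$ is known, and on the union of the supports when it is not. An intermediate guarantee assumes an accurate estimate of $A$.

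The unknown matrix $A$ couples all rows of $X$. As a result, the error covariance across channels can stay random in large systems, and describing it takes order $L^2$ parameters. These two features motivate the present work.

### B. REPLICA APPROACH

For $L=1$, i.i.d. entries and Gaussian $\Phi$, Tanaka [4] and Guo and Verdú [5] predicted that the mutual information is asymptotically

$$\min_{0<\lambda\le1}\Big\{I\big(X;\sqrt{M\lambda}\,X+G\big)+\tfrac M2(\lambda-1-\log\lambda)\Big\}, \tag{2}$$

where $G$ is standard Gaussian. Proofs under technical conditions were given in [6] and [7]. Independent rows of fixed length are studied in [8] and [9]. For priors generated by random multilayer networks, formulas were postulated in [10] and proved in several cases in [11] and [12].

The closest predecessor of our first theorem is [6, Theorem 2]. For $L=1$ and i.i.d. entries with bounded fourth moment, Reeves and Pfister show that the information increments match $\frac12\log(1+\mathrm{mmse})$ with total error $O(N^{1-r})$, for some $r\in(0,1)$. All these proofs use the independence built into the prior.

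### C. CONTRIBUTION

We take $\Phi$ and $W$ to be i.i.d. Gaussian and allow any prior with finite second moment.

1. **Area law.** Information and optimal error obey a nonasymptotic relation for all $N$, $L$ and $M$ (Theorem 1).
2. **Any number of channels.** A matrix form of (2) is correct within the factor $1-1/e$, up to explicit additive terms (Theorem 2).
3. **Exact performance.** If $X$ has bounded operator norm and $L=o(M)$, the formula is asymptotically exact. It also determines the error covariance for most measurement counts (Theorems 3 and 4).
4. **Sharpness.** Both the constant $1-1/e$ and the range $L=o(M)$ are optimal (Theorem 6).

Theorem 5 applies these results to $X=SA$. The estimator throughout is the posterior mean, and we do not claim that it can be computed efficiently.

Several ideas come from earlier work. The transport argument in Lemma 1 is an entropy version of Serre's argument for divergence-free positive tensors [13]. It is applied to a Stein kernel, and other entropy bounds through Stein kernels appear in [14]. The proof of Theorem 3 draws on adaptive interpolation [15], the Hamilton–Jacobi view of inference [16], and the quadratic penalty used for viscosity solutions. The recursion giving $1-1/e$ is that of [17]. Alternating tensors, used in Theorem 6, are known to separate commutative from noncommutative rank [18].

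Section II formulates the problem and states the area law. Section III gives the denoising formula, Section IV the recovery guarantees, and Section V the sharpness results.

*Notations:*

- $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $\mathbf I$ is the identity and $\preceq$ is the semidefinite order.
- $I(\cdot\,;\cdot)$, $H$, $h$ and $D(\cdot\|\cdot)$ are mutual information, entropy, differential entropy and relative entropy, in nats.
- $c$ is a positive constant that depends only on the bound $b$ in (4). It may change between occurrences.

## II. PROBLEM FORMULATION

Let $X$ have law $P$, with $\mathbb E\|X\|_F^2<\infty$. The rows of (1) are

$$y_i=X^T\phi_i+w_i,\qquad i=1,2,\dots,$$

where $\phi_i\in\mathbb R^N$ and $w_i\in\mathbb R^L$ are independent standard Gaussian vectors, independent of $X$. Write $\mathcal Y_m=(\phi_i,y_i)_{i\le m}$.

For an observation $O$, let $\hat X=\mathbb E[X|O]$. Define the $L\times L$ error covariance and the log-determinant error by

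$$C(O)=\mathbb E\big[(X-\hat X)^T(X-\hat X)\,\big|\,O\big],\qquad F(O)=\tfrac12\mathbb E\log\det(\mathbf I+C(O)). \tag{3}$$

Put $I_m=I(X;\mathcal Y_m)$, $C_m=C(\mathcal Y_m)$, $F_m=F(\mathcal Y_m)$ and $\mathrm{mmse}_m=\mathbb E\operatorname{tr}C_m$. Thus $F_0$ is the Gaussian capacity bound for one measurement, and $I_M\le MF_0$.

We call $U$ *side information* if $(X,U)$ is independent of all $(\phi_i,w_i)$. A superscript denotes conditioning on it, as in $I^U_m=I(X;\mathcal Y_m|U)$ and $F_m^U=F(U,\mathcal Y_m)$. The sequence $I^U_m$ is concave in $m$, because its increments $h(y_{m+1}|\phi_{m+1},U,\mathcal Y_m)-h(w_1)$ are nonincreasing.

Some results assume a bounded signal-to-noise ratio in every channel direction:

$$\|X\|^2\le b\quad\text{almost surely},\qquad b>0. \tag{4}$$

If $O$ is a function of $O'$, then $\mathbb E[C(O')|O]\preceq C(O)$, so $F(O')\le F(O)$. Under (4), every error covariance lies between $0$ and $b\mathbf I$. On this set the Hessian of $\log\det(\mathbf I+C)$ is at most $-(1+b)^{-2}$. Taylor expansion at $C(O)$ therefore gives

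$$2[F(O)-F(O')]\ge\frac{\mathbb E\operatorname{tr}(C(O)-C(O'))}{1+b}+\frac{\mathbb E\|C(O)-C(O')\|_F^2}{2(1+b)^2}, \tag{5}$$

and both terms on the right are nonnegative.

The main tool is the following inequality for Gaussian mixtures.

**Lemma 1:** *Let $\Sigma$ be a random positive definite matrix with $\det\Sigma=1$ and $\mathbb E\operatorname{tr}\Sigma<\infty$. Given $\Sigma$, let $z\sim\mathcal N(0,\Sigma)$. Then*

$$I(\Sigma;z)\ge\mathbb E\log\det\mathbb E[\Sigma|z]-\tfrac12\log\det\mathbb E\Sigma .$$

*Proof:* See Appendix A. □

**Theorem 1 (area law):** *For every prior with finite second moment and all $N$, $L$ and $m$,*

$$2F_{m+1}-F_m\le I_{m+1}-I_m\le F_m. \tag{6}$$

*Consequently, for $m\le n$,*

$$0\le\sum_{j=m}^{n-1}F_j-(I_n-I_m)\le2(F_m-F_n)\le 2F_0. \tag{7}$$

*The same statements hold given any side information.*

*Proof:* See Appendix B. □

*Remark 1:* The gap $F_m-(I_{m+1}-I_m)$ is the expected relative entropy of the Bayesian predictive law of $y_{m+1}$ from $\mathcal N(\mathbb E[X|\mathcal Y_m]^T\phi_{m+1},\mathbf I+C_m)$. By (7), these divergences sum over all $m$ to at most $\log\det(\mathbf I+C_0)$, however far the prior is from Gaussian.

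## III. DENOISING FORMULA

For an $L\times L$ matrix $\Gamma\succeq0$, let $Z_\Gamma=X\Gamma^{1/2}+G$, where $G$ is a fresh standard Gaussian matrix. For $\Lambda\succ0$ and $C\succeq0$, define

$$\ell(\Lambda)=\tfrac12(\operatorname{tr}\Lambda-L-\log\det\Lambda),$$

$$\Delta(\Lambda,C)=\tfrac12\operatorname{tr}(\Lambda C)+\ell(\Lambda)-\tfrac12\log\det(\mathbf I+C). \tag{8}$$

The function $\ell$ is convex and nonnegative. Also $\Delta(\Lambda,C)=\ell(\Lambda^{1/2}(\mathbf I+C)\Lambda^{1/2})\ge0$, with equality at $\Lambda=(\mathbf I+C)^{-1}$.

### A. ANY NUMBER OF CHANNELS

In a mixture, the right noise covariance depends on the unknown $A$. We therefore let the parameter in (2) be a random matrix and charge for the information that it reveals.

**Definition 1:** *For a random matrix $0\prec\Lambda\preceq\mathbf I$, jointly distributed with $X$, let*

$$\mathcal P_M(\Lambda)=I(X;\Lambda,Z_{M\Lambda})+M\,\mathbb E\ell(\Lambda),\qquad V_M=\inf_\Lambda\mathcal P_M(\Lambda). \tag{9}$$

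The measurement matrix does not appear in $V_M$.

**Theorem 2:** *For every prior with finite second moment and all $N,L,M\ge1$,*

$$(1-e^{-1})V_M-2F_0\le I_M\le V_M+\tfrac12\sqrt M\,F_0. \tag{10}$$

*More generally, $I_m\ge(1-e^{-m/M})V_M-2F_0$ for every $m$.*

*Proof:* See Appendix C. □

### B. FEWER CHANNELS THAN MEASUREMENTS

For deterministic $\Gamma$, let $\imath(x;\Gamma)=D(P_{Z_\Gamma|X=x}\|P_{Z_\Gamma})$. Its mean over $x\sim P$ is $I(X;Z_\Gamma)$. Under (4), put $\mathcal K=\{\Lambda:(1+b)^{-1}\mathbf I\preceq\Lambda\preceq\mathbf I\}$ and

$$V_M^*=\mathbb E\min_{\Lambda\in\mathcal K}\big\{\imath(X;M\Lambda)+M\ell(\Lambda)\big\}. \tag{11}$$

Let $\Lambda_M(X)$ be any measurable choice of minimizer. For $L\le M$, set

$$\varepsilon=\Big(\frac LM\log\frac{3M}L\Big)^{1/6}.$$

**Theorem 3:** *If (4) holds and $L\le M$, then*

$$|I_M-V_M|+|I_M-V_M^*|\le c\,\varepsilon ML. \tag{12}$$

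*Proof:* See Appendix D. □

For fixed $b$, the error is $o(ML)$ whenever $L=o(M)$, uniformly over $N$ and over the prior. No independence, stationarity or concentration is assumed.

## IV. RECOVERY GUARANTEE

### A. OPTIMAL ERROR FOR ARBITRARY DEPENDENCY

The minimizer in (11) gives the error covariance itself. The statement averages over the number of measurements, since the error can jump at a phase transition.

**Theorem 4:** *If (4) holds and $L\le M$, then*

$$\frac1M\sum_{m=M+1}^{2M}\mathbb E\big\|C_m-(\Lambda_m(X)^{-1}-\mathbf I)\big\|_F^2\le c\,\varepsilon^{1/4}L. \tag{13}$$

*In particular, if $b$ is fixed and $L=o(M)$, then for all but $o(M)$ values $m\in(M,2M]$,*

$$\mathrm{mmse}_m=\mathbb E\operatorname{tr}\big(\Lambda_m(X)^{-1}-\mathbf I\big)+o(L).$$

*Proof:* See Appendix E. □

### B. UNKNOWN MIXING MATRIX

**Theorem 5:** *Let $X=SA$ have finite second moment, where $S\in\mathbb R^{N\times K}$ and $A\in\mathbb R^{K\times L}$ are independent.*

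1) *The area between the blind and informed error curves is the information learned about $A$:*

$$\Big|\sum_{m<M}(F_m-F_m^A)-I(A;\mathcal Y_M)\Big|\le2F_0 .$$

2) *Under (4), for all $M,k\ge1$,*

$$\frac{\mathrm{mmse}_{M+k}}L\le\frac{\mathrm{mmse}^A_M}L+\frac{1+b}k\Big[K\log\Big(1+\frac{b(M+k)}K\Big)+2\log(1+b)\Big].$$

3) *Suppose that $K\le L\le M$, $\|A\|\le1$ and $\|S\|^2\le b$. Suppose also that $S=f(g)$, where $g$ is a standard Gaussian vector and $f$ is $\kappa/\sqrt M$-Lipschitz in Frobenius norm. Then*

$$\Big|I_M-\mathbb E_{a\sim P_A}\min_{\Lambda\in\mathcal K}\big\{I(S;Z_{M\Lambda}|A=a)+M\ell(\Lambda)\big\}\Big|\le c(1+\kappa)\varepsilon ML .$$

*Proof:* See Appendix F. □

By part 2, when $b$ is fixed and $K=o(M)$, a further $o(M)$ measurements compensate for not knowing $A$, up to a vanishing error per channel. This holds for any $L$ and any source supports. Part 3 covers, for example, independent sparse sources obtained by soft thresholding stationary Gaussian processes with bounded spectra. Here $M=O(N)$, the sources are scaled by $N^{-1/2}$, and the singular values of $S$ are clipped at $\sqrt b$.

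## V. SHARPNESS RESULTS

**Theorem 6:**

1) *Fix $s>0$, an integer $r\ge s+1$, and $\nu>0$. There are Gaussian priors with $M\to\infty$, $L=O(M^{r-1})$ and $F_0=o(V_M)$ such that*

$$I_{\lceil sM\rceil}\le\big(1-(1-s/r)^r+\nu\big)V_M .$$

*Hence the factor $1-e^{-m/M}$ in Theorem 2 is optimal for every fixed ratio $m/M$.*

2) *For every $\alpha\in(0,1]$, there are a constant $b$ and priors satisfying (4), with $M\to\infty$ and $L/M\to\alpha$, such that*

$$\min(V_M,V_M^*)-I_M\ge ML .$$

*Proof:* See Appendix G. □

## VI. CONCLUSION

For Gaussian measurements, information and optimal error obey an area law under every dependency of finite second moment. For priors of bounded operator norm and $L=o(M)$, both reduce to a denoising problem whose noise covariance depends on the signal. The reduction can fail once $L$ is proportional to $M$, but, up to the additive terms in (10), it overestimates the information by at most the sharp factor $e/(e-1)$. The exact information for general priors in that regime remains open, as does the best error exponent in (12).

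## APPENDIX A
## PROOF OF LEMMA 1

Let $d$ be the dimension and $\bar\Sigma=\mathbb E\Sigma$. Put

$$u=\bar\Sigma^{-1/2}z,\qquad \Sigma'=\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2},\qquad Q=\mathbb E[\Sigma'|u].$$

The vector $u$ has identity covariance and a bounded, everywhere positive density $p$. Hence $h(u)$ is finite.

We use the theorems of Brenier and McCann [19, Theorems 2.12 and 4.8]. They give a convex function $\psi$ such that $\nabla\psi(u)$ has the standard Gaussian density $\varphi$, and

$$p(u)=\varphi(\nabla\psi(u))\det\nabla^2\psi(u)\quad\text{almost surely}.$$

Here $\nabla^2\psi$ is the absolutely continuous part of the distributional Hessian. Since $p>0$, the function $\psi$ is finite everywhere. Take logarithms and expectations, and use $h(z|\Sigma)=\frac d2\log2\pi e$. This gives

$$\mathbb E\log\det\nabla^2\psi(u)=\tfrac d2\log2\pi e-h(u)=\tfrac12\log\det\bar\Sigma-I(\Sigma;z). \tag{14}$$

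Fix $\Sigma'$ and let $\rho$ be the density of $\mathcal N(0,\Sigma')$, so that $\Sigma'\nabla\rho=-u\rho$. For almost every $\Sigma'$ we have $\nabla\psi\in L^2(\rho)$. The singular part of the Hessian is positive semidefinite. Thus, for a smooth compactly supported cutoff $\chi\ge0$,

$$\int\chi\rho\operatorname{tr}(\Sigma'\nabla^2\psi)\le\int\chi\rho\,\langle u,\nabla\psi\rangle-\int\rho\,\langle\Sigma'\nabla\chi,\nabla\psi\rangle .$$

Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, and then average over $\Sigma'$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}(Q\nabla^2\psi(u))\le\mathbb E\langle u,\nabla\psi(u)\rangle\le d .$$

For positive definite $Q$ and $B$, we have $\log\det Q+\log\det B\le\operatorname{tr}(QB)-d$. Therefore

$$\mathbb E\log\det Q+\mathbb E\log\det\nabla^2\psi(u)\le0 .$$

Substituting (14) and $\det Q=\det\mathbb E[\Sigma|z]/\det\bar\Sigma$ proves the lemma.

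## APPENDIX B
## PROOF OF THEOREM 1

Given $X$, the pair $z=(\phi_1,y_1)$ is centered Gaussian with covariance

$$\Sigma=\begin{pmatrix}\mathbf I&X\\X^T&\mathbf I+X^TX\end{pmatrix}.$$

Taking Schur complements gives

$$\det\Sigma=1,\qquad\det\mathbb E\Sigma=\det(\mathbf I+C_0),\qquad\det\mathbb E[\Sigma|z]=\det(\mathbf I+C_1).$$

Since $\Sigma$ and $X$ determine each other, Lemma 1 yields $I_1\ge2F_1-F_0$. The Gaussian maximum entropy bound on $h(z)$ yields $I_1\le F_0$.

Apply both inequalities to the conditional law of $X$ given $(U,\mathcal Y_m)$, and average. This proves (6), with or without side information. Summing (6) proves (7).

## APPENDIX C
## PROOF OF THEOREM 2

*Lower bound.* Choose $\Lambda=(\mathbf I+C_j)^{-1}$ in (9). The information in a Gaussian channel is at most half the variance of its input, so

$$I(X;\Lambda,Z_{M\Lambda})\le I_j+\tfrac M2\mathbb E\operatorname{tr}(\Lambda C_j).$$

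By (8), $V_M\le I_j+MF_j$ for every $j$. Put $\sigma_j=\sum_{i<j}F_i$. Since $I_j\le\sigma_j$, we obtain

$$V_M-\sigma_{j+1}\le(1-1/M)(V_M-\sigma_j).$$

Hence $\sigma_m\ge(1-e^{-m/M})V_M$. Finally, $I_m\ge\sigma_m-2F_0$ by (7).

*Upper bound.* Fix $\Lambda$ with $\mathcal P_M(\Lambda)<\infty$, and realize it as side information. For $t\ge0$, define

$$O_{j,t}=(\Lambda,Z_{t\Lambda},\mathcal Y_j),\qquad J_j(t)=I(X;O_{j,t}),\qquad\delta_j(t)=\mathbb E\Delta(\Lambda,C(O_{j,t})).$$

Set $J_j(t)=J_j(0)$ for $t<0$. The I-MMSE identity [20] gives $J_j'(t)=\frac12\mathbb E\operatorname{tr}(\Lambda C(O_{j,t}))$ for $t>0$, so $J_j$ is Lipschitz. By (6) and (8), for $t\ne0$,

$$J_{j+1}(t)\le J_j(t)+J_j'(t)+\mathbb E\ell(\Lambda)-\delta_j(t)\mathbf 1_{t>0}+F_0\mathbf 1_{t<0}. \tag{15}$$

Let $\tau_1,\tau_2,\dots$ be independent exponential variables of mean one, and put $T_j=M-\tau_1-\dots-\tau_j$. Integration by parts gives

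$$\mathbb E[J_j(T_{j+1})+J_j'(T_{j+1})]=\mathbb EJ_j(T_j).$$

If $\Pi$ is Poisson with mean $M$, then

$$\sum_{j=1}^M\Pr(T_j\le0)=\mathbb E(M-\Pi)_+\le\tfrac12\sqrt M. \tag{16}$$

Evaluate (15) at $T_{j+1}$, take expectations, and sum over $j<M$. Since $J_M\ge I_M$, we obtain

$$I_M+\sum_{j<M}\mathbb E\big[\delta_j(T_{j+1})\mathbf 1_{T_{j+1}>0}\big]\le\mathcal P_M(\Lambda)+\tfrac12\sqrt M\,F_0. \tag{17}$$

Dropping the nonnegative sum and minimizing over $\Lambda$ completes the proof.

## APPENDIX D
## PROOF OF THEOREM 3

The quantities $I_M$, $V_M$ and $V_M^*$ lie in $[0,cML]$, so we may assume $\varepsilon\le1$. Put

$$\theta=L/M,\qquad\eta=L^2\log(3/\theta)=\varepsilon^6ML,\qquad\bar F=\tfrac L2\log(1+b)\ge F_0 .$$

Then $1/M\le\theta\le\varepsilon^6$. By the volume bound, $\mathcal K$ has a $\theta$-net $\mathcal E\subset\mathcal K$ in operator norm with $\log|\mathcal E|\le\eta$.

For deterministic $\Gamma$, define $\imath_m(x;\Gamma)=D(P_{\mathcal Y_m,Z_\Gamma|X=x}\|P_{\mathcal Y_m,Z_\Gamma})$, so that $\imath_0=\imath$.

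**Step 1: Elementary bounds.** We use the variational inequality [21]

$$I(X;O)\ge\mathbb E\log\frac{f(X,O)}{\int f(x',O)\,dP(x')},\qquad f>0. \tag{18}$$

If a random matrix $\Gamma$ is side information, then

$$\mathbb E\,\imath_m(X;\Gamma)\le I(X;\Gamma,Z_\Gamma,\mathcal Y_m)\le\mathbb E\,\imath_m(X;\Gamma)+H(\Gamma). \tag{19}$$

The left inequality is (18) with the Gaussian likelihood as $f$, and it does not need (4). For the right inequality, let $\Gamma$ be finite-valued. Use $I(X;O)\le\mathbb ED(P_{O|X}\|Q)$, where $Q$ is the law of the observation when $\Gamma$ is drawn independently of $X$.

By data processing, $\imath(x;\Gamma)$ is nondecreasing in $\Gamma$. Observing $Z_{\Gamma+t\mathbf I}$ is equivalent to observing $Z_\Gamma$ and $Z_{t\mathbf I}$ with independent noise. By the chain rule and convexity, the second observation adds at most $\frac t2\sup_{x'}\|x-x'\|_F^2\le2bLt$ to the divergence. Hence

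$$|\imath(x;\Gamma)-\imath(x;\Gamma')|\le2bL\|\Gamma-\Gamma'\|. \tag{20}$$

Also, $\ell$ is $cL$-Lipschitz on $\mathcal K$ in operator norm. Let $\hat\Lambda$ be the point of $\mathcal E$ nearest to $\Lambda_M(X)$. Then (10), (19) and (20) give

$$I_M-\tfrac12\sqrt M\,\bar F\le V_M\le\mathcal P_M(\hat\Lambda)\le V_M^*+c\eta. \tag{21}$$

It remains to prove that $V_M^*\le I_M+c\varepsilon ML$.

**Step 2: Choosing a matrix from the data.** The next lemma extends the left side of (19) to a matrix that depends on the measurements and their noise.

**Lemma 2:** *Let $\Gamma\succeq0$ be a finite-valued function of $X$, with $\|\Gamma\|+k\le12M$, and let $m\le12M$. Let $\hat\lambda\in\mathcal E$ be a function of $O=(\Gamma,Z_\Gamma,\mathcal Y_m)$. Put $Z'=\sqrt k\,X\hat\lambda^{1/2}+G'$, with fresh standard Gaussian $G'$. Then*

$$I(X;O,Z')\ge\mathbb E\,\imath_m(X;\Gamma+k\hat\lambda)-c\sqrt{ML\eta}.$$

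*Proof:* Use (18) with the Gaussian likelihood, and condition on $X=x$. The matrices $\Phi,W,G,G'$ remain independent and standard Gaussian. For $B=x-x'$ and a fixed $\lambda\in\mathcal E$, put

$$u=\tfrac12\|\Phi B+W\|_F^2,$$

$$v=\tfrac12\operatorname{tr}\big(B(\Gamma+k\lambda)B^T\big)+\langle G,B\Gamma^{1/2}\rangle+\sqrt k\,\langle G',B\lambda^{1/2}\rangle .$$

Let $\pi$ be the probability measure proportional to $e^{-v}dP(x')$, and define

$$\xi_\lambda=-\log\int e^{-v}dP,\qquad\zeta_\lambda=-\log\int e^{-u}d\pi\ge0 .$$

The logarithm in (18) equals $\xi_{\hat\lambda}+\zeta_{\hat\lambda}-\frac12\|W\|_F^2$. With a fixed $\lambda$ in place of $\hat\lambda$, its mean is $\imath_m(x;\Gamma+k\lambda)$. The last term does not depend on $\lambda$. It therefore suffices to show that

$$\mathbb E\max_\lambda(\mathbb E\xi_\lambda-\xi_\lambda)+\mathbb E\max_\lambda(\mathbb E\zeta_\lambda-\zeta_\lambda)\le c\sqrt{ML\eta}. \tag{22}$$

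We use Gaussian concentration [22]. An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$. Among $n$ such functions, the expected largest absolute deviation from the mean is at most $a\sqrt{2\log(2n)}$.

Since $\|B\|^2\le4b$, the squared gradient of $v$ in $(G,G')$ is at most $cML$. The same then holds for $\xi_\lambda$ and $\zeta_\lambda$. This bounds the first term of (22).

Let $\pi'$ be the probability measure proportional to $e^{-u}d\pi$. We have $\|\nabla_{\Phi,W}u\|_F^2\le2(4b+1)u$, and $\zeta_\lambda-\int u\,d\pi'=D(\pi'\|\pi)\ge0$. Thus

$$\|\nabla_{\Phi,W}\zeta_\lambda\|_F^2\le c\int u\,d\pi'\le c\,\zeta_\lambda .$$

It follows that $r_\lambda=\sqrt{\zeta_\lambda+ML}$ is $c$-Lipschitz in all four Gaussian matrices. Since $\pi$ is independent of $(\Phi,W)$, Jensen's inequality gives $\mathbb E\zeta_\lambda\le\mathbb E\int u\,d\pi\le cML$. Finally,

$$\mathbb E\zeta_\lambda-\zeta_\lambda\le\operatorname{Var}r_\lambda+2(\mathbb Er_\lambda)(\mathbb Er_\lambda-r_\lambda)\le c+c\sqrt{ML}\,|r_\lambda-\mathbb Er_\lambda| .$$

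This bounds the second term of (22). □

**Step 3: Replacing measurements by direct observations.** We replace the measurements in $R$ blocks of size $k$. Set

$$R=\lceil\varepsilon^{-2}\rceil,\quad q=\lceil\varepsilon^{-1}\rceil,\quad k=\lceil M/R\rceil,\quad R_1=R+q+1,\quad\beta=k\bar F/q .$$

Then $M\le Rk\le R_1k\le12M$ and $R_1k-M\le c\varepsilon M$.

We construct functions $\lambda_1(X),\dots,\lambda_R(X)$ with values in $\mathcal E$. Given the first $n$ of them, put

$$\Gamma_n=k\sum_{i\le n}\lambda_i(X),\qquad a_n(j)=I(X;\Gamma_n,Z_{\Gamma_n},\mathcal Y_{jk}),$$

$$\Xi_n=k\sum_{i\le n}\mathbb E\ell(\lambda_i)+\min_{j\in\mathbb Z_{\ge0}}\Big\{a_n(j)+\frac\beta2(j+n-R_1)^2\Big\}.$$

The minimization selects a measurement count at which the increments of $a_n$ change slowly.

Fix $n<R$, write $a=a_n$, and let $j$ attain the minimum. The sequence $a$ is concave, with increments in $[0,k\bar F]$. Monotonicity gives $j\le R_1-n$. Comparison with $j+1$ gives $j\ge R_1-n-q-\frac12$, so $j\ge2$.

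With $p=\beta(R_1-n-j)$, minimality says that

$$a(j+i)-a(j)\ge ip-\beta i^2/2\qquad(i\ge-j).$$

The case $i=1$ and concavity give $a(j)-a(j-1)\ge p-\beta/2$. The case $i=-2$ gives $a(j)-a(j-2)\le2p+2\beta$. Consequently,

$$a(j-1)-a(j-2)\le a(j)-a(j-1)+3\beta .$$

Let $m=(j-1)k$ and $O=(\Gamma_n,Z_{\Gamma_n},\mathcal Y_m)$. Apply (7) between $m-k$ and $m$, with side information $(\Gamma_n,Z_{\Gamma_n})$. This yields

$$kF(O)\le a(j)-a(j-1)+3\beta+2\bar F. \tag{23}$$

Let $\hat\lambda$ be the point of $\mathcal E$ nearest to $(\mathbf I+C(O))^{-1}\in\mathcal K$. Then $\Delta(\hat\lambda,C(O))\le cL\theta$. With $Z'$ as in Lemma 2,

$$I(X;O,Z')\le a(j-1)+\tfrac k2\mathbb E\operatorname{tr}(\hat\lambda C(O)).$$

Combining this with Lemma 2, (8) and (23) gives

$$\mathbb E\big[\imath_m(X;\Gamma_n+k\hat\lambda)+k\ell(\hat\lambda)\big]\le a(j)+e_0,$$

where $e_0=3\beta+2\bar F+ckL\theta+c\sqrt{ML\eta}$.

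Now let $\lambda_{n+1}(x)$ minimize $\imath_m(x;\Gamma_n(x)+k\lambda)+k\ell(\lambda)$ over $\lambda\in\mathcal E$. It does at least as well as $\hat\lambda$, and it depends on $x$ alone. Since $H(\Gamma_{n+1})\le R\eta$, (19) gives

$$a_{n+1}(j-1)+k\mathbb E\ell(\lambda_{n+1})\le a_n(j)+e_0+R\eta .$$

The penalty is the same at $(n+1,j-1)$ as at $(n,j)$. Hence $\Xi_{n+1}\le\Xi_n+e_0+R\eta$.

**Step 4: The endpoints.** Taking $j=R_1$ shows that $\Xi_0\le I_{R_1k}\le I_M+c\varepsilon ML$. At the other end, let $\bar\Lambda=\Gamma_R/(Rk)\in\mathcal K$. By (19), convexity of $\ell$, and $Rk\ge M$,

$$\Xi_R\ge\mathbb E\big[\imath(X;Rk\bar\Lambda)+Rk\,\ell(\bar\Lambda)\big]\ge V_M^* .$$

The accumulated error is

$$R(e_0+R\eta)\le cML(\varepsilon+\varepsilon^4+\varepsilon^6+\varepsilon+\varepsilon^2)\le c\varepsilon ML .$$

Thus $V_M^*\le I_M+c\varepsilon ML$. Together with (21), this proves (12).

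## APPENDIX E
## PROOF OF THEOREM 4

We may again assume $\varepsilon\le1$. Put $k=\lceil\sqrt\varepsilon M\rceil$, so that $\sqrt M\le k\le M$. Fix $m\in(M,2M]$. Let $\Lambda$ be the point of $\mathcal E$ nearest to $\Lambda_m(X)$, and put $f=-\frac12\mathbb E\log\det\Lambda$.

The function $\theta\log(3/\theta)$ increases on $(0,1]$. So Theorem 3 at $m$, with the rounding bound in (21), gives

$$\mathcal P_m(\Lambda)\le I_m+c\varepsilon ML. \tag{24}$$

First, use $\Lambda'=\frac m{m+k}\Lambda$ at $m+k$ measurements. The direct observation is unchanged, so

$$\mathcal P_{m+k}(\Lambda')-\mathcal P_m(\Lambda)=kf+\tfrac L2\big[(m+k)\log(1+k/m)-k\big]\le kf+\frac{Lk^2}{2m}.$$

By (10) and (24), $I_{m+k}-I_m\le kf+c\varepsilon ML$. Then (7) gives

$$F_{m+k}\le f+c\sqrt\varepsilon L. \tag{25}$$

Next, apply (17) with $m$ in place of $M$. By (24), the sum in (17) is at most $c\varepsilon ML$. By (16), the probabilities $\Pr(T_{j+1}>0)$ for $m-k\le j<m$ add up to at least $k-\frac12\sqrt m\ge k/4$. Hence some such $j$ and some $t>0$ satisfy $\delta_j(t)\le c\sqrt\varepsilon L$.

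Write $O'=O_{j,t}$. The Hessian bound used for (5) gives $\Delta(\Lambda,C)\ge\|\mathbf I+C-\Lambda^{-1}\|_F^2/(4(1+b)^2)$. Therefore

$$\mathbb E\|\mathbf I+C(O')-\Lambda^{-1}\|_F^2\le c\sqrt\varepsilon L. \tag{26}$$

On matrices $\succeq\mathbf I$, the function $\log\det$ is $\sqrt L$-Lipschitz in Frobenius norm. So (25) and (26) imply $F(O')\ge F_{m+k}-c\varepsilon^{1/4}L$.

Both $O'$ and $\mathcal Y_m$ contain $\mathcal Y_{m-k}$. Two applications of (5) give

$$\mathbb E\|C(O')-C_{m-k}\|_F^2+\mathbb E\|C_m-C_{m-k}\|_F^2\le c(F_{m-k}-F_{m+k})+c\varepsilon^{1/4}L .$$

Combine this with (26) and with $\|\Lambda^{-1}-\Lambda_m(X)^{-1}\|_F^2\le cL\theta^2$. Then average over $m$, using $\sum_m(F_{m-k}-F_{m+k})\le2kF_0$. This proves (13). The last assertion follows from the Cauchy–Schwarz and Markov inequalities.

## APPENDIX F
## PROOF OF THEOREM 5

*Part 1.* The chain rule gives $I_m-I_m^A=I(A;\mathcal Y_m)$. Subtract (7) with side information $A$ from (7) without it.

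*Part 2.* Consider $n$ measurements. Given $(S,\Phi)$, the matrix $\Phi SA$ lies in a space of dimension at most $KL$. Its mean energy is at most $nbL$. Independence and the Gaussian capacity bound give

$$I(A;\mathcal Y_n)\le I(A;\mathcal Y_n|S)\le\tfrac{KL}2\log(1+nb/K). \tag{27}$$

By (7),

$$\sum_{m=M}^{M+k-1}(F_m-F^A_m)\le I(A;\mathcal Y_{M+k})+2F_0 .$$

By (5) and monotonicity of the error, each summand is at least $(\mathrm{mmse}_{M+k}-\mathrm{mmse}_M^A)/(2(1+b))$. Now use (27) and $2F_0\le L\log(1+b)$.

*Part 3.* Differentiation gives $\nabla_x\imath(x;\Gamma)=\mathbb E[x-\hat X\,|\,X=x]\,\Gamma$, where $\hat X=\mathbb E[X|Z_\Gamma]$. So $\imath(\cdot\,;M\Lambda)$ is $2M\sqrt{bL}$-Lipschitz on the convex set $\{\|x\|^2\le b\}$. Given $A=a$, the variable $\imath(f(g)a;M\Lambda)$ is thus a $c\kappa\sqrt{ML}$-Lipschitz function of $g$.

By Gaussian concentration on $\mathcal E$ and (20), replacing $\imath$ in (11) by its conditional mean given $A$ changes $V_M^*$ by at most $c\kappa\sqrt{ML\eta}+c\theta ML$. This conditional mean is

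$$I(S;Z_{M\Lambda}|A=a)+D(P_{Z_{M\Lambda}|A=a}\|P_{Z_{M\Lambda}}).$$

By data processing, the divergence is largest at $\Lambda=\mathbf I$. There its mean is $I(A;Z_{M\mathbf I})$. As in (27), this is at most $\frac{KL}2\log(1+Mb/K)\le c\eta$. Theorem 3 completes the proof.

## APPENDIX G
## PROOF OF THEOREM 6

*The prior.* Choose integers $r\ge2$, $q\ge1$ and $n\ge0$. Put

$$p=rq+r-1,\qquad N=n+p,\qquad M=n+q,\qquad L=\binom p{r-1}.$$

Index the columns by increasing $(r-1)$-tuples $J$ from $\{1,\dots,p\}$. Let $\mathcal T$ be the space of matrices whose first $n$ rows are arbitrary and whose last $p$ rows are $(\omega_{i,J})$, for an alternating $r$-tensor $\omega$ on $\mathbb R^p$. Then $\dim\mathcal T=nL+\binom pr=ML$.

Every Frobenius-orthonormal basis $(x_a)$ of $\mathcal T$ satisfies

$$\sum_ax_a^Tx_a=\Big(n+\frac{p-r+1}r\Big)\mathbf I=M\mathbf I. \tag{28}$$

Indeed, the sum does not depend on the basis. In the coordinate basis, each $r$-subset contributes $r$ entries $\pm r^{-1/2}$ in distinct rows and columns, and each $J$ lies in $p-r+1$ such subsets.

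Let $X$ be $\sqrt{\gamma/M}$ times a standard Gaussian element of $\mathcal T$, where $\gamma\ge1$. Then $C_0=\gamma\mathbf I$.

*Lower bound on the formula.* Fix $\Lambda\succ0$. Choose $(x_a)$ to diagonalize the quadratic form $x\mapsto\operatorname{tr}(x^Tx\Lambda)$ on $\mathcal T$, with eigenvalues $\mu_a$. Jensen's inequality and (28) give

$$\sum_a\log\mu_a\ge\sum_a\operatorname{tr}(x_a^Tx_a\log\Lambda)=M\log\det\Lambda .$$

The formula for Gaussian relative entropy gives $\imath(x;M\Lambda)\ge\frac12\sum_a(\log(\gamma\mu_a)-1)$ for every $x$. Hence

$$\imath(x;M\Lambda)+M\ell(\Lambda)\ge\tfrac{ML}2\log\gamma-ML. \tag{29}$$

By the left side of (19), the same lower bound holds for $V_M$.

*Upper bound on the information.* Take $m$ measurements, with $n\le m\le N$, and write $\Phi=[\Phi_1,\Phi_2]$ according to the two blocks. Almost surely $\Phi_1$ is injective. Eliminating the first block from $\Phi x=0$ requires the contractions of $\omega$ with $m-n$ linearly independent vectors to vanish. The solutions are the alternating tensors on the orthogonal complement of those vectors. So $x\mapsto\Phi x$ has rank

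$$d=ML-\binom{p-m+n}r$$

on $\mathcal T$. For any prior on $\mathcal T$ with $\mathbb E\|X\|_F^2\le2\gamma L$, the Gaussian capacity bound gives

$$I_m\le\tfrac d2\log(1+2\gamma mL/d)\le\tfrac d2\log\gamma+mL. \tag{30}$$

*Part 1.* Take $n=0$ and $m=\lceil sM\rceil$. Then $d/(ML)\to1-(1-s/r)^r$ as $M\to\infty$. For a large fixed $\gamma$, (29) and (30) give the claim for all large $M$. They also give $F_0=\frac L2\log(1+\gamma)=o(V_M)$.

*Part 2.* Take $r=2$, $q=\lfloor\alpha M/2\rfloor$, $n=M-q$ and $m=M$. Then $L=2q+1$, and $X$ consists of an i.i.d. Gaussian block above a skew-symmetric Gaussian block. An $n\times L$ standard Gaussian matrix has mean operator norm at most $\sqrt n+\sqrt L$. So $\|X\|^2\le c_0\gamma$ with probability at least $1/2$, for an absolute constant $c_0$.

Condition the prior on this event, so that (4) holds with $b=c_0\gamma$. The new law is at most twice the old one. Hence (30) still applies, and (29) loses at most $\log2$. Therefore

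$$\min(V_M,V_M^*)-I_M\ge\tfrac12\binom{q+1}2\log\gamma-2ML-\log2 .$$

Since $\binom{q+1}2/(ML)\to\alpha/8$, a sufficiently large fixed $\gamma$ completes the proof.

## REFERENCES

[1] S. H. Fouladi and I. Balasingham, "On improving recovery performance in multiple measurement vector having dependency," *IEEE Access*, vol. 7, 2019, doi: 10.1109/ACCESS.2018.2889098.

[2] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, no. 7, 2005.

[3] Z. Zhang and B. D. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 5, 2011.

[4] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, no. 11, 2002.

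[5] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, 2005.

[6] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[7] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, no. 7, 2020.

[8] J. Zhu, D. Baron, and F. Krzakala, "Performance limits for noisy multi-measurement vector problems," arXiv:1604.02475, 2016.

[9] B. Aubin *et al.*, "The committee machine: Computational to statistical gaps in learning a two-layers neural network," in *Proc. NeurIPS*, 2018.

[10] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," arXiv:1710.04580, 2017.

[11] M. Gabrié *et al.*, "Entropy and mutual information in models of deep neural networks," in *Proc. NeurIPS*, 2018.

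[12] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," *Commun. Math. Phys.*, 2023.

[13] D. Serre, "Divergence-free positive symmetric tensors and fluid dynamics," *Ann. Inst. H. Poincaré C*, vol. 35, no. 5, 2018.

[14] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, 2015.

[15] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, vol. 174, 2019.

[16] J.-C. Mourrat, "Hamilton–Jacobi equations for finite-rank matrix inference," *Ann. Appl. Probab.*, vol. 30, no. 5, 2020.

[17] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

[18] H. Derksen and V. Makam, "On non-commutative rank and tensor rank," *Linear Multilinear Algebra*, vol. 66, no. 6, 2018.

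[19] C. Villani, *Topics in Optimal Transportation*. Providence, RI, USA: AMS, 2003.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[21] D. Barber and F. Agakov, "The IM algorithm: A variational approach to information maximization," in *Proc. NIPS*, 2003.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.
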